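# Sharp Thresholds for Maximal Asymptotic Subrank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Briët, Christandl, Leigh, Shpilka and Zuiddam proved that a concise $a\times b\times c$ tensor has asymptotic subrank $c$ as soon as $\max\{a,b\}$ exceeds some number $N(c)$. This is one of the two lower bounds behind their discreteness theorems. We show that, over every field and for every $c\ge2$, the least such number is exactly $(c-1)^{c-1}+c-1$.

We refine this in two ways. For $b\ge c^2+c$ we determine the least asymptotic subrank of a concise tensor with two dimensions $b$ and $c$ and an arbitrary third dimension. And for all but finitely many formats with $2\le c\le a\le b$, we decide by an explicit inequality whether every concise tensor of that format has asymptotic subrank $c$. These results also hold for asymptotic slice rank.

## 1 Introduction

The asymptotic subrank $\widetilde Q(T)$ is the growth rate of the largest diagonal tensor that can be extracted from Kronecker powers of $T$. It appears in barriers for fast matrix multiplication, in entanglement distillation and in the slice rank method. It is at most the smallest dimension of $T$. Deciding whether it reaches this value is hard in general, because the standard lower bound [Str91] needs a specially structured support.

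A surprising theorem of Briët, Christandl, Leigh, Shpilka and Zuiddam [BCL+25, Theorem 1.10] says that in sufficiently narrow formats no structure is needed: conciseness alone makes the asymptotic subrank maximal. This paper asks in which formats that happens.

#### Previous work

Let $N(c)$ be the least integer such that every concise $T\in\mathbb F^a\otimes\mathbb F^b\otimes\mathbb F^c$ with $\max\{a,b\}>N(c)$ has $\widetilde Q(T)=c$. The proof in [BCL+25] uses min-ranks of matrix subspaces, and following its constants gives $N(c)\le c^{(4+o(1))c}$. The value $N(2)=2$ is known; see [BCL+25, Section 3.3], which also discusses earlier work of Tobler. We know of no later improvement, and of no determination of $N(c)$ for any $c\ge3$.

Alman, Li and Pratt [ALP26] recently expressed the boundary support functionals of a tensor through its Harder–Narasimhan filtration. Their expression is an upper bound on asymptotic subrank, and it is the one we use for our examples. Our main work lies in matching it with lower bounds that hold for all concise tensors.

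#### New results

In this paper, over an arbitrary field $\mathbb F$:

- We determine $N(c)$ for every $c\ge2$. It is superexponential in $c$.
- We determine how small the asymptotic subrank can be below this threshold, as long as one dimension is at least $c^2+c$.
- We classify, up to finitely many formats, the formats in which conciseness forces maximal asymptotic subrank.

### 1.1 The threshold for narrow tensors

We write $\widetilde{SR}$ for asymptotic slice rank. Since $\widetilde Q\le\widetilde{SR}$, we state lower bounds for the former and upper bounds for the latter.

**Theorem 1.1.** *Let $c\ge2$. Every concise $T\in\mathbb F^a\otimes\mathbb F^b\otimes\mathbb F^c$ with*
$$\max\{a,b\}>(c-1)^{c-1}+c-1$$
*has $\widetilde Q(T)=c$. Some concise tensor with $\max\{a,b\}=(c-1)^{c-1}+c-1$ has $\widetilde{SR}(T)<c$.*

Thus $N(3)=6$, $N(4)=30$ and $N(5)=260$.

**Theorem 1.2.** *Let $c\ge2$ and $b\ge c^2+c$. The minimum of $\widetilde Q(T)$, over all $a$ and all concise $T\in\mathbb F^a\otimes\mathbb F^b\otimes\mathbb F^c$, equals*
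$$\min_{0\le\theta\le1}\ \bigl((b-c)^\theta+(c-1)^{1-\theta}\bigr).$$
*The same holds for $\widetilde{SR}$.*

For $b=\lceil c^\alpha\rceil$ with fixed $\alpha>2$, the minimum is $\Theta(c^{\alpha/(\alpha+1)})$. So a polynomially narrow tensor can miss the maximum by a power of $c$.

### 1.2 Classification of formats

Let $2\le c\le a\le b\le ac$, where the last inequality is necessary for conciseness. Put $m=a-1$. Let $k\ge0$ be the least integer with
$$\Bigl(\frac m{k+1}\Bigr)^{k+1}\ge(c-k-1)^{c-k-1},\tag{1}$$
and put $d=c-k-1$. Since $m\ge c-1$, we have $k\le c-2$ and $d\ge1$.

If $k=0$, set $\beta(a,c)=a$. If $k\ge1$, let $\rho$ be the unique solution in $(0,\frac m{k+1}]$ of
$$\rho\Bigl(\frac{m-\rho}k\Bigr)^k=d^d\tag{2}$$
(the left side increases on this interval), and set $\beta(a,c)=c+km+\rho$.

**Theorem 1.3.** *There is an absolute constant $c_0$ such that the following holds for $2\le c\le a\le b\le ac$.*

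1. *If $b<\beta(a,c)$, then some concise $T\in\mathbb F^a\otimes\mathbb F^b\otimes\mathbb F^c$ has $\widetilde{SR}(T)<c$.*
2. *If $b\ge\beta(a,c)$ and $c\ge c_0$, then every concise $T\in\mathbb F^a\otimes\mathbb F^b\otimes\mathbb F^c$ has $\widetilde Q(T)=c$.*

Together with Theorem 1.1, this decides all but finitely many formats. For example, when $c\ge c_0$ and $c$ is the smallest dimension, conciseness forces $\widetilde Q=c$

- in format $n\times n\times c$ exactly when $n\ge(c-1)^{c-1}+1$;
- in format $n\times2n\times c$ exactly when $n\ge2(c-2)^{(c-2)/2}+1$;
- in format $c\times b\times c$ exactly when $b\ge c^2-2c+3$.

We do not compute $c_0$. Some restriction on $c$ is necessary, since the second statement fails for $c=8$ (Example 3.2).

### 1.3 Tensor preliminaries

A tensor is *concise* if its three flattening ranks equal its three dimensions. We put $\widetilde Q(T)=\lim_n Q(T^{\boxtimes n})^{1/n}$ and $\widetilde{SR}(T)=\limsup_n SR(T^{\boxtimes n})^{1/n}$, where $Q$ is subrank and $SR$ is slice rank. Logarithms are natural.

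We call the indices in the three directions *rows*, *columns* and *slices*, and the elements of the support *cells*. A support is *tight* if there are injective integer weights on rows, on columns and on slices that sum to zero on every cell. Two cells of a tight support agree in at most one coordinate.

We use the following results of Strassen. First, $\widetilde Q$ is invariant under field extension and does not increase under degeneration [Str88]. For lower bounds we therefore take $\mathbb F$ algebraically closed, so that the degenerations of $T$ are the points of its $\mathrm{GL}_a\times\mathrm{GL}_b\times\mathrm{GL}_c$-orbit closure. Second:

**Theorem 1.4** ([Str91, Section 5]). *If $T$ has tight support and $P$ is a probability distribution on it with marginals $P_1,P_2,P_3$, then $\log\widetilde Q(T)\ge\min_\ell H(P_\ell)$, where $H$ is Shannon entropy.*

A *flow* is a nonnegative function $f$ on the cells with total mass one on each slice. The *load* of a row or column is its total mass. Let $\phi(u)=u\log u$. Let $E_1(f)$ and $E_2(f)$ be the sums of $\phi$ over the row loads and over the column loads. Both are convex in $f$. Applying Theorem 1.4 to $f/c$ gives:
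$$\text{a flow on a tight support with }E_1,E_2\le0\text{ implies }\widetilde Q=c.\tag{3}$$

## 2 Degenerations to graphs and lower bounds from allocations

In this section we turn the tensor problem into a problem of dividing rows among slices. We assume no ordering of $a,b,c$.

### 2.1 Graph tensors and their completions

A *graph* is a set $G\subseteq[a]\times[c]$ of edges between rows and slices. It *covers* its non-isolated vertices. Its tensor has one column for each edge:
$$T_G=\sum_{(i,w)\in G}e_i\otimes e_{(i,w)}\otimes e_w .$$

**Lemma 2.1.** *Let $T\in\mathbb F^a\otimes\mathbb F^b\otimes\mathbb F^c$ be concise. There is a graph $G$ with $b$ edges such that $T$ degenerates to two tensors with tight supports $\Sigma$ and $\Sigma'$, where:*

1. *$\Sigma$ consists of the cells of $T_G$ and one cell in each slice not covered by $G$. A column with several cells meets only slices that have a single cell.*
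2. *$\Sigma'$ consists of the cells of $T_G$ and one cell in each row not covered by $G$.*

*Proof.* We use the following principle, stated over $\mathbb C$ in [CGZ26, Theorem 2.1]. Let $\mathcal O$ be the $\mathrm{GL}_a\times\mathrm{GL}_b$-orbit of the slice span of $T$ in the Grassmannian of $c$-dimensional matrix spaces. Then $T$ degenerates to $S$ if and only if the slices of $S$ lie in some $\mathcal A\in\overline{\mathcal O}$. Indeed, such pairs $(\mathcal A,S)$ form a vector bundle over the irreducible projective variety $\overline{\mathcal O}$. Its projection to the tensor space is closed, and a dense subset of the bundle maps onto the orbit of $T$. The same holds in the other two directions.

Apply this to the $b$-dimensional subspace of $\mathbb F^a\otimes\mathbb F^c$ defined by $T$. Take its limit under a diagonal one-parameter subgroup with distinct weights on all $e_i\otimes e_w$. The limit is a coordinate subspace; this is the pivot construction of [Mes85, BCL+25]. So $T$ degenerates to some $T_G$ with $|G|=b$. Choose such a $G$ covering as many slices as possible and, subject to that, as many rows as possible.

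Let $\mathcal A\in\overline{\mathcal O}$ contain the slices of $T_G$. Choose generic integers $u_i,v_w$. Give row $i$ the weight $u_i$ and column $(i,w)$ the weight $-u_i-v_w$. The matrix position $(i',(i,w))$ then has weight $u_{i'}-u_i-v_w$. So the weight spaces are the single positions with $i'\ne i$, and, for each covered slice $w$, the span $D_w$ of the positions $(i,(i,w))$. Passing to a limit, we may assume that $\mathcal A$ is graded. It still contains the slices of $T_G$, which are the all-ones vectors of the spaces $D_w$.

Suppose $\dim(\mathcal A\cap D_w)\ge2$. Then some slice is uncovered, and $\mathcal A\cap D_w$ contains a nonzero vector $z$ with a zero coordinate. Add $z$ to $T_G$ as a new slice. Multiply this slice by $\varepsilon^{-1}$ and the columns meeting $z$ by $\varepsilon$, and let $\varepsilon\to0$. After rescaling columns we obtain a graph tensor covering one more slice and the same rows. This contradicts the choice of $G$.

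Hence $\mathcal A$ is spanned by the slices of $T_G$ and by distinct single positions, one for each uncovered slice. This gives $\Sigma$. It is tight, because these $c$ basis vectors have distinct weights.

Suppose a new cell lies in column $(i,w)$, where $w$ has degree at least two. Discard the other new slices, and multiply this column by $\varepsilon$ and the remaining new slice by $\varepsilon^{-1}$. The limit is again a graph tensor covering more slices, a contradiction. This proves (1).

For (2), exchange rows and slices in the construction of $\Sigma$. The splitting step would now cover one more row and the same slices, which is also excluded. ∎

### 2.2 Allocations and entropy

An *allocation* is a nonnegative function $\alpha$ on the cells of a support, or on the edges of a graph, with all row sums at most one. The *share* $\sigma_w$ of a slice $w$ is the sum of $\alpha$ over that slice. An allocation on a support is a *fractional matching* if its column sums are also at most one. Flows and $E_1$ are defined for graphs just as for supports.

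**Lemma 2.2.** *Let $\alpha$ be an allocation with positive shares.*

1. *The flow equal to $\alpha/\sigma_w$ on slice $w$ has $E_1\le-\log\prod_w\sigma_w$.*
2. *If $\alpha$ is a fractional matching on the tight support of a tensor $S$, then $\widetilde Q(S)\ge\min_{0\le\theta\le1}\sum_w\sigma_w^\theta$. In particular, $\widetilde Q(S)=c$ if $\prod_w\sigma_w\ge1$.*

*Proof.* For a distribution $\nu$ on slices, let $P$ equal $\nu_w\alpha/\sigma_w$ on slice $w$. The log-sum inequality, applied in each row, gives
$$H(P_1)\ge H(\nu)+\sum_w\nu_w\log\sigma_w .$$
Taking $\nu$ uniform proves (1).

For (2), the same bound holds for $H(P_2)$. Let $\theta$ minimize $Z(\theta)=\sum_w\sigma_w^\theta$ on $[0,1]$, and take $\nu_w=\sigma_w^\theta/Z$. With $D=Z'(\theta)/Z(\theta)$ we get
$$H(P_3)=\log Z-\theta D,\qquad H(P_1),H(P_2)\ge\log Z+(1-\theta)D.$$
At the minimizer, $\theta D\le0\le(1-\theta)D$. Now apply Theorem 1.4. The last claim follows from the AM–GM inequality. ∎

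For $t_1\ge\dots\ge t_c\ge0$, call a positive vector $\sigma$ *$t$-feasible* if
$$\sum_{v\ge w}\sigma_v\le1+t_w\qquad\text{for all }w.$$

**Lemma 2.3.** *Let slice $w$ of $\Sigma$ have $1+t_w$ cells, ordered so that $t$ is nonincreasing. Then $t_1\le a-1$ and $\sum_wt_w\ge b-c$. Every $t$-feasible vector is the share vector of a fractional matching on $\Sigma$.*

*Proof.* The cells of a slice lie in distinct rows, and $|\Sigma|\ge b$. This gives the two inequalities.

Serve the slices in the order $c,c-1,\dots,1$. The rows of slice $w$ have total capacity $1+t_w$, of which at most $\sum_{v>w}\sigma_v$ has been used. So $w$ can receive $\sigma_w$. A column with several cells meets only slices with $t_w=0$, and their shares sum to at most one. ∎

## 3 The least asymptotic subrank of narrow tensors

We first construct the examples for all three theorems. We then prove the lower bounds in Theorems 1.1 and 1.2.

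### 3.1 Examples with non-maximal asymptotic slice rank

The next bound is a known consequence of the support functional method [Str91, ST16, ALP26]. We include a short proof.

**Lemma 3.1.** *Partition the rows into blocks of sizes $a_1,\dots,a_h$ and the slices into blocks of sizes $c_1,\dots,c_h$, all positive, with $r_u=a_u/c_u$ nonincreasing. Suppose that every cell of $T$ in row block $u$ and slice block $v$ has $v\le u$. Then*
$$\widetilde{SR}(T)\le Z(\theta):=\sum_ua_u^\theta c_u^{1-\theta}\qquad(0\le\theta\le1).$$
*In particular, $\widetilde{SR}(T)<c$ if $\prod_ur_u^{c_u}<1$.*

*Proof.* Give each row in block $u$ probability $p=r_u^{\theta-1}/Z$, and each slice in block $v$ probability $q=r_v^\theta/Z$. These are probability distributions, and $p^\theta q^{1-\theta}\ge1/Z$ on every cell. So each cell of $T^{\boxtimes n}$ lies in a row or a slice of product probability at least $Z^{-n}$. Hence $SR(T^{\boxtimes n})\le2Z^n$. Finally, $Z(0)=c$ and $Z'(0)=\sum_uc_u\log r_u$. ∎

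The *hook* is the graph with rows $0,\dots,n$ in which row $0$ is joined to every slice and slice $1$ is joined to every row. Its tensor is concise of format $(n+1)\times(n+c)\times c$. For $n\ge1$, the blocks $(a_u,c_u)=(n,1),(1,c-1)$ give
$$\widetilde{SR}\le\min_{0\le\theta\le1}\bigl(n^\theta+(c-1)^{1-\theta}\bigr).\tag{4}$$
By convexity in $\theta$, the right side equals $c$ if $n\ge(c-1)^{c-1}$ and is smaller otherwise. For $n=0$ the asymptotic slice rank is one.

*Proof of Theorem 1.3(1).* Here $k\ge1$. Put $r=\lceil\rho\rceil-1$, so that $b\le c+km+r$. Take rows $0,\dots,m$. Join row $0$ to all slices, $r$ further rows to slices $1,\dots,k+1$, and the remaining rows to slices $1,\dots,k$. This graph has $c+km+r$ edges and contains the hook.

If $r\ge1$, use the blocks $(m-r,k),(r,1),(1,d)$. The product in Lemma 3.1 is less than one because $r<\rho$. If $r=0$, use $(m,k),(1,d+1)$. The product is less than one by minimality of $k$. So every tensor whose cells project into this graph has $\widetilde{SR}<c$.

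If $b\ge a+c-1$, take the tensor of a subgraph with $b$ edges that contains the hook. Otherwise take the hook tensor and identify column $(0,w)$ with column $(w-1,1)$ for $2\le w\le a+c-b$. In both cases there are $b$ columns, every index is used, and no two cells agree in two coordinates. So the tensor is concise. ∎

**Example 3.2.** For $a=55$ and $c=8$ we have $k=2$ and $\rho<6$, so $\beta(a,c)<122$. Join two rows to all eight slices and the other $53$ rows to the first two slices. This gives a concise $55\times122\times8$ tensor. Its blocks are $(53,2),(2,6)$, and $(53/2)^23^{-6}<1$. So $\widetilde{SR}<8$, and necessarily $c_0\ge9$.

### 3.2 The matching lower bounds

*Proof of Theorem 1.2.* Put $n=b-c\ge c^2$. The hook gives the upper bound (4).

For the lower bound, take $t$ from Lemma 2.3 and put $n'=\sum_wt_w\ge n$. For $j\in[c]$, let $t^{(j)}$ have its first $j$ entries equal to $n'/j$ and the others zero. Since $t$ is nonincreasing, it is a convex combination $\sum_j\lambda_jt^{(j)}$.

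Let $\sigma^{(j)}$ have its first $j$ entries equal to $n/j^2$ and the others equal to $1/(c-j)$. It is $t^{(j)}$-feasible, so $\sigma=\sum_j\lambda_j\sigma^{(j)}$ is $t$-feasible. By concavity,
$$\sum_w\sigma_w^\theta\ge\min_{j\in[c]}g_\theta(j),\qquad g_\theta(j)=j^{1-2\theta}n^\theta+(c-j)^{1-\theta},$$
where the second term is omitted for $j=c$.

If $\theta\ge1/2$, then $g_\theta(j)\ge j(n/j^2)^{1/2}\ge c$. If $\theta<1/2$, then $g_\theta$ is concave on $[1,c]$ and $g_\theta(c)\ge c$, so $g_\theta(j)\ge\min\{g_\theta(1),c\}$. Since $g_0(1)=c$, Lemma 2.2 gives $\widetilde Q(T)\ge\min_\theta g_\theta(1)$. ∎

*Proof of Theorem 1.1.* The hook with $n=(c-1)^{c-1}-1$ is the required example. For the lower bound we may assume $b-c\ge(c-1)^{c-1}$. If $c\ge4$, this is at least $c^2$ and Theorem 1.2 applies.

For $c\le3$ it suffices to find a $t$-feasible vector with product one. If $c=2$, then $t_1\ge1$ and $(1,1)$ works. If $c=3$, then $\sum_wt_w\ge4$. In that case $(1,1,1)$ works when $t_2\ge1$, and $(4,\frac12,\frac12)$ works when $t_2=0$. ∎

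## 4 Formats in which conciseness forces maximal asymptotic subrank

In this section we prove Theorem 1.3(2). Now all $a$ rows may be needed, so the support $\Sigma'$ also plays a role. We first construct allocations whose shares have product at least one, which controls $E_1$. We then deal with $E_2$.

Throughout, $m,k,d,\rho$ are as in Section 1.2 and $b\ge\beta(a,c)$. We fix a large absolute constant $d_0$ and take $c$ large in terms of it. Implied constants may depend on $d_0$. If $k=0$, put $\rho=d^d$ and read $(m/k)^k$ as $1$. With $y=c/(k+1)$, equations (1) and (2) give
$$\rho\le\frac m{k+1},\qquad \rho\Bigl(\frac mk\Bigr)^k\ge d^d,\qquad \frac m{k+1}\ge d^{\,y-1}.\tag{5}$$
If $k\ge1$, a graph with at least $b$ edges has fewer than $(d+1)m$ non-edges.

Call an integer vector $t$ *admissible* if $m\ge t_1\ge\dots\ge t_c\ge0$ and $\sum_wt_w\ge b-c$. Then
$$\sum_wt_w\ge km+\rho\quad(k\ge1),\qquad\sum_wt_w\ge m+1-c\ge\rho/2\quad(k=0).\tag{6}$$
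We write $\delta_w=1-t_w/m$ and $X=\sum_{w\ge k+2}t_w$.

### 4.1 Feasible vectors with large product

**Lemma 4.1.** *Let $t$ be admissible with $X\le m/4$, and let $0\le R\le1+\frac m{8(k+1)}$. Then $t_w>R$ for $w\le k$, and*
$$\prod_{w\le k}\frac{t_w-R}k\ge e^{-5}\,\frac{d^d}\rho .$$

*Proof.* We may assume $k\ge1$. By (6), $\sum_{w\le k+1}\delta_w\le5/4$, so $\delta_w\le5/8$ for $w\le k$. Also $R/m\le1/8$ and $kR/m\le9/8$. Apply $1-u\ge e^{-2u}$, valid on $[0,3/4]$, to $u=\delta_w+R/m$, and use (5). ∎

**Lemma 4.2.** *Let $d\ge d_0$ and let $t$ be admissible with $t_{k+2}\ge1$. Then some $t$-feasible vector has product at least one.*

*Proof.* **Case 1: $X\le m/4$.** Put $R=\lceil\frac m{8(k+1)}\rceil$, and put $t'_w=\min\{t_w,R\}$ for $w>k$. Let $j\ge2$ be the number of nonzero $t'_w$. By (5) and (6), $\sum_{w>k}t'_w\ge\rho/8$, so $t'_{k+1}\ge\rho/(8j)$.

Give slice $w\le k$ the share $(t_w-R)/k$. Give the last $d+1$ slices either the shares
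$$\Bigl(\frac{t'_{k+1}}2,\ \frac12,\ \frac1{d-1},\dots,\frac1{d-1}\Bigr)\qquad\text{or the shares}\qquad\Bigl(\frac{1+t'_w}{d+1}\Bigr)_{w>k}.$$
In both choices the sum from position $w>k$ onwards is at most $1+t'_w\le1+R$, so the whole vector is $t$-feasible. The products of these $d+1$ shares are at least
$$\frac d{32j}\cdot\frac\rho{d^d}\qquad\text{and}\qquad\frac{2^{j-1}}{8ej(d+1)}\cdot\frac\rho{d^d},$$
respectively. Use the first choice if $j\le\sqrt d$ and the second otherwise. For large $d$ the leading factor exceeds $e^5$, and Lemma 4.1 finishes this case.

**Case 2: $X=um$ with $1/4<u\le d$.** Put $h=\lceil u/2\rceil$, so that $u/2\le h\le4u$ and $h<d$. From $X\le(h-1)m+d\,t_{k+1+h}$ we get
$$t_{k+1+h}\ge\frac{um}{2d}\ge R:=\frac{hm}{8c}.$$
By (6), $\sum_{w\le k}\delta_w\le1+u\le3h$. Let $p$ be the number of $w\le k$ with $\delta_w\le1/2$. Then $k-p\le6h$. Define
$$\sigma_w=\begin{cases}(t_w-R)/(k+1)&w\le p,\\ m/(64c)&p<w\le k+1+h,\\ 1/d&w>k+1+h.\end{cases}$$
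The middle range has at most $8h$ entries, so its total is at most $R$. Hence $\sigma$ is $t$-feasible.

As in Lemma 4.1, $\prod_{w\le p}(1-\delta_w-R/m)\ge e^{-2(3h+h/8)}\ge e^{-7h}$. By (1) and (5),
$$\prod_w\sigma_w\ge e^{-7h}(64y)^{-8h}\Bigl(\frac m{k+1}\Bigr)^{k+1+h}d^{\,h-d}\ge\bigl(e^{-7}(64y)^{-8}\,2^{y-1}\,d\bigr)^h .$$
The function $2^{y-1}y^{-8}$ is bounded away from zero for $y\ge1$. So the product is at least one for large $d$. ∎

### 4.2 Allocations in graphs

Write $\Gamma(S)$ for the set of rows adjacent to a set $S$ of slices. By the fractional form of Hall's theorem, prescribed shares can be allocated if and only if $\sum_{w\in S}\sigma_w\le|\Gamma(S)|$ for all $S$. We first treat bounded $d$, where the graphs are almost complete.

**Lemma 4.3.** *Let $d<d_0$. Let $J$ be a graph with at least $b$ edges that covers all slices. Suppose that $J$ covers all rows, or has two slices of degree one with different neighbours. Then $J$ has an allocation with $\prod_w\sigma_w\ge1$.*

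*Proof.* Put $\Delta=a-c$ and $\psi(n)=n\log n-n+1$. Minimality of $k$ gives $1+m-k\le(m/k)^k<(d+1)^{d+1}$, so $\Delta=O(1)$.

The left side of (1) is at most $e^{m-k-1}=e^{\Delta+d-1}$. Hence $\Delta\ge\psi(d)$, strictly if $d\ge2$. Since $\psi(d)-d\ge1-e>-2$ and $\Delta$ is an integer, $\Delta\ge d-1$. Convexity of $\psi$ on $[1,d]$ now gives
$$\psi(n)\le\Delta-d+n\quad(1\le n\le d),\qquad\text{strictly if }n\ge2.\tag{7}$$

Call a slice *short* if its degree is at most $\sqrt c$, and let $p$ be the number of short slices. Counting non-edges gives $p\le d+1$, and shows that the other slices have at most $(d+1-p)m+O(\sqrt c)$ non-edges in total.

Suppose that $S$ contains a slice that is not short and that $|\Gamma(S)|\le|S|+O(1)$. Then $|S|\ge\sqrt c-O(1)$ and $|S|(a-|\Gamma(S)|)=O(c)$. These force $|S|=c-O(1)$. Counting non-edges again and using integrality gives
$$a-|\Gamma(S)|\le d+1,\qquad\text{and}\qquad a-|\Gamma(S)|\le d+1-p\ \text{ if no slice of $S$ is short.}\tag{8}$$

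**Case 1: $p\le1$.** By hypothesis $J$ covers all rows. If Hall's condition holds with all shares one, we are done. A violating set $S$ has $2\le|S|\le c-1$, so (8) gives
$$c-2\le a-d-1\le|\Gamma(S)|<|S|\le c-1.$$
Thus every violating set has $c-1$ slices and $c-2$ neighbours, and $\Delta=d-1$.

Fix such an $S$. It accounts for $(c-1)(d+1)$ non-edges, so $m>c-1$ and hence $d\ge2$. By Hall's theorem, each slice of $S$ can receive $(c-2)/(c-1)$. The remaining slice receives all $d+1$ rows outside $\Gamma(S)$. The product is at least $3(1-\frac1{c-1})^{c-1}$, which tends to $3/e>1$.

**Case 2: $p\ge2$.** Choose a neighbour of each short slice, not all the same if possible. Suppose $\ell$ rows are chosen, with multiplicities $n_1,\dots,n_\ell$. Divide each of these rows equally among the slices that chose it. The resulting shares have product $e^{-\gamma}$, where
$$\gamma=\sum_in_i\log n_i=p-\ell+\sum_i\psi(n_i).$$
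It remains to give every other slice the share $\tau=e^{\gamma/(c-p)}$ from the unchosen rows.

Suppose a set $S$ of these slices violates Hall's condition. Let $\Gamma'(S)$ be its set of unchosen neighbours, and write $|S|=c-p-j$. We have $\tau|S|\le|S|+\gamma+o(1)$, and $\tau=1$ if $\gamma=0$. Since $\gamma$ takes finitely many values, we reach a contradiction once we show
$$|\Gamma'(S)|-|S|\ge\gamma,\qquad\text{strictly if }\gamma>0.\tag{9}$$
By (8), the left side is at least $(p-\ell)+(\Delta-d+p-1+j)$.

- If $\ell\ge2$, put $n=p-\ell+1\le p-1\le d$. Convexity and $\psi(1)=0$ give $\sum_i\psi(n_i)\le\psi(n)$, and $\gamma>0$ implies $n\ge2$. So (7) gives (9).
- If $\ell=1$, all short slices have degree one and the same neighbour. They account for $pm$ non-edges, so $p\le d$. By hypothesis $J$ covers all rows. For $j\ge1$, (7) with $n=p$ gives (9). For $j=0$ we have $|\Gamma'(S)|=m$, and (9) becomes $\Delta>\psi(p)$, which again follows from (7). ∎

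We now use allocations that maximize the product of the shares, as in the Eisenberg–Gale program [EG59]. If $\sigma^*$ is such a share vector in a graph covering all slices, first-order optimality gives
$$\sum_w\sigma'_w/\sigma^*_w\le c\quad\text{for every share vector }\sigma'.\tag{10}$$
In particular, $\sigma_w^*\ge\deg(w)/c$.

**Lemma 4.4.** *Every graph with at least $b$ edges that covers all rows and slices has an allocation with $\prod_w\sigma_w\ge1$.*

*Proof.* By Lemma 4.3 we may assume $d\ge d_0$. Order the slices so that $\sigma^*$ is nonincreasing, and put $t_w=|\Gamma(\{w,\dots,c\})|-1$. Then $t$ is admissible and $t_1=m$.

Some $t$-feasible $\sigma$ has product at least one. If $t_{k+2}\ge1$, this is Lemma 4.2. Otherwise take $k$ entries $(m-\rho)/k$, then one entry $\rho$, then $d$ entries $1/d$. The product is one. Feasibility at $w=1$ and at $w\ge k+2$ is immediate. For $2\le w\le k+1$ it follows from (6), which gives
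$$m-t_w\le\frac{m-\rho}{k+2-w}\le\frac{(w-1)(m-\rho)}k .$$

Giving every row to its last neighbour yields shares $\sigma'$ with $\sum_{v\ge w}\sigma'_v=1+t_w$. Since $1/\sigma_w^*$ is nondecreasing, summation by parts and (10) give $\sum_w\sigma_w/\sigma^*_w\le\sum_w\sigma'_w/\sigma^*_w\le c$. By AM–GM, $\prod_w\sigma^*_w\ge\prod_w\sigma_w\ge1$. ∎

### 4.3 Spreading a flow over the columns

**Lemma 4.5.** *Let $C$ be a constant, let $c$ be large in terms of $C$, and let $a\le400c$. Let $G\subseteq J$ be graphs with $|G|\ge b$. Let $f$ be a flow on $J$ with $E_1(f)\le0$ and with mass at least $c/2$ on $G$. Then $f$ can be changed on $G$ to a flow with the same row loads and $\sum_{s\in G}\phi(f(s))\le-C$.*

*Proof.* Every term of the sum is nonpositive. We may assume that the sum exceeds $-C$. Then the edges of $G$ with $f<1/2$ carry mass at most $C/\log2$.

Since $\phi\ge-1$ and $E_1(f)\le0$, the rows with load above $e^{3200}$ carry mass at most $a/3200\le c/8$. So at least $c/4$ edges of $G$ have $f\ge1/2$ and lie in rows of bounded load. They form a graph of bounded degree, which contains a matching of size $\Omega(c)$.

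Here $k\ge1$, and (1) gives $d\log d\le m$. So $G$ has fewer than $(d+1)m=o(c^2)$ non-edges. Each non-edge prevents at most one pair of matching edges from spanning a four-cycle in $G$. We can therefore greedily choose $\Omega(c)$ disjoint pairs that do span four-cycles.

On each such cycle, subtract $1/4$ from the two matching edges and add $1/4$ to the other two. All row and slice sums are preserved. Now $\Omega(c)$ edges have values in $[1/4,3/4]$, so the sum is $-\Omega(c)$. ∎

### 4.4 Combining the above

*Proof of Theorem 1.3(2).* Let $T$ be concise, and take $G,\Sigma,\Sigma'$ from Lemma 2.1.

**Case 1: $G$ covers all slices.** We construct a flow on $\Sigma'$ to which (3) applies.

Fix a slice $v$. Form $J$ from $G$ by joining every uncovered row to $v$. Take an allocation on $J$ with maximal product. By Lemmas 4.4 and 2.2 its flow $f$ has $E_1(f)\le0$. By (10), $f\le c/\deg_J(w)$ on slice $w$. We claim that we can also arrange
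$$\sum_{s\in G}\phi(f(s))\le-2.\tag{11}$$

If $a\le400c$, use Lemma 4.5. If some slice $w\ne v$ has degree at least $8c$, that slice alone contributes at most $-\log8<-2$.

Otherwise $a>400c$, and $v$ has degree at least $b-8c^2$ in $G$. So at most $8c^2$ rows are uncovered, and $(k-1)m\le8c^2$. Suppose $k\ge2$. Then $m/c\le24y$. If $d=1$ we have $y\le2$. If $d\ge2$, then (5) gives $2^{y-1}\le24y^2$, so $y<13$. Both contradict $a>400c$.

Hence $k\le1$, and $a\ge(c-2)^{(c-2)/2}$ by (1). On slice $v$ we then have $f\le2c/a$, and the mass outside $G$ is at most $16c^3/a\le1/2$. So this slice contributes at most $\frac12\log(2c/a)\le-2$. This proves (11).

Now put the mass of each edge of $G$ on its cell, and the mass of each added edge on the cell of $\Sigma'$ in the same row. Call the resulting function $f^v$. Row loads are unchanged. The added cells carry total mass at most one, and $\phi'<2$ on $(0,2]$. So (11) gives $E_1(f^v),E_2(f^v)\le0$.

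The function $f^v$ need not be a flow. Its vector of slice masses is $\mathbf 1-e_v+\pi_v$, where $\pi_v$ is a probability vector recording where the mass of slice $v$ went. Let $\lambda$ be a stationary distribution of the stochastic matrix with rows $\pi_1,\dots,\pi_c$. Then $\sum_v\lambda_vf^v$ is a flow, and it has $E_1,E_2\le0$ by convexity.

**Case 2: $G$ misses a slice.** We work on $\Sigma$. Some column has two cells. They lie in different rows, and each is the only cell of its slice.

Suppose first that $d<d_0$, so that $a=c+O(1)$. Identify $\Sigma$ with its projection $J\supseteq G$ to rows and slices. Lemmas 4.3 and 2.2 give a flow with $E_1\le0$. Counting non-edges shows that $G$ misses at most $d$ slices. Hence
$$E_2(f)\le\sum_{s\in G}\phi(f(s))+d\,\phi'(d+1).$$
Lemma 4.5 makes this nonpositive, and (3) applies.

Now let $d\ge d_0$, and take the admissible vector $t$ from Lemma 2.3. If $t_{k+2}\ge1$, Lemmas 4.2, 2.3 and 2.2 finish the proof. So assume $t_{k+2}=0$. Then each of the last $d$ slices has a single cell, and we call these the *last cells*. By (6), $t_{k+1}\ge\max\{1,\rho/2\}$. So each cell of the first $k+1$ slices is alone in its column. The shared column therefore contains two last cells, and the last cells do not all lie in one row.

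**Case 2a: the last cells do not all lie in one column.** Some last cell shares its row with at most $d/2$ other last cells, and likewise its column. Indeed, if a row or column contains more than $d/2$ last cells, take a last cell outside it. Otherwise take any last cell.

Give this cell weight $1/2$ and the other last cells weight $1/d$. This is a fractional matching of total weight at most $3/2$. Extend it greedily as in Lemma 2.3. Give slice $k+1$ the share $\rho/8$, and give each slice $w\le k$ the share $(t_w-R)/k$, where $R=1/2+\rho/8\le t_{k+1}$. By Lemma 4.1, the product of the shares is at least
$$\frac d{2d^d}\cdot\frac\rho8\cdot e^{-5}\frac{d^d}\rho=\frac d{16e^5}\ge1 .$$
So Lemma 2.2 applies.

**Case 2b: the last cells lie in one column.** They then lie in distinct rows. Take the flow that is uniform on each slice. It has
$$E_2=d\log d-\sum_{w\le k+1}\log(1+t_w).$$
If $k=0$, then $1+t_1=b-1\ge m\ge d^d$. If $k\ge1$, then
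$$\prod_{w\le k+1}t_w\ge m^{k+1}\Bigl(1-\sum_{w\le k+1}\delta_w\Bigr)\ge\rho m^k\ge d^d.$$
In both cases $E_2\le0$.

To bound $E_1$, add the slices in three stages.

- By (6), $\sum_{w\le k+1}\delta_w\le1$, so $\delta_w\le1/2$ for $w\le k$. The first $k$ slices thus put load at most $\sum_{w\le k}(1+2\delta_w)/m\le(k+2)/m\le1$ on each row. They contribute at most $2-\log\bigl((m/k)^k\bigr)$.
- After slice $k+1$ is added, all row loads are at most $4/\rho$. By convexity, $E_1$ increases by at most $1+\log(4/\rho)$.
- After the last cells are added, all row loads are at most $3$. So $E_1$ increases by at most $3d$.

By (5), $E_1\le-d\log d+3d+5\le0$. So (3) applies, which completes the proof. ∎
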